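# The Price of an Unknown Noise Level in Design Centering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Design centering is studied for a compact convex feasible region in $R^n$ and normally distributed parameters whose covariance matrix is known up to a scale factor. The loss of a nominal point is the least factor by which the standard deviations must be reduced for this one point to reach the optimal yield at every scale. The smallest loss that can be guaranteed for all regions is proved to lie between $(\log n)/e$ and $(\log n)/e+3.5$. If only scales with optimal yield at least $y>0$ are of interest, the loss is bounded independently of $n$. The best such bound is asymptotic to $(\log\log(1/y))/e$ as $y\to0$, and it equals 2 for $1/2\le y<1$. In the latter case it is achieved halfway between the normed distance center and one yield maximizer, whereas the normed distance center alone can lose a factor of order $\sqrt n$. The main tool is an inequality between yields at several noise levels.

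**Keywords:** design centering, normed distances, yield optimization, Gaussian measure, Föllmer process

## 1. Introduction

Design centering selects nominal parameter values so that a large fraction of the manufactured circuits meets the specifications. This fraction, the yield, depends on the size of the process variations. Their size may be poorly known at the design stage, and it may change while the design remains in production.

The two main approaches to the problem treat this size differently. Statistical methods maximize the yield for one given distribution (Singhal and Pinel, 1981), and their solution generally moves when the covariance matrix is rescaled. Geometric methods maximize the distance to the boundary of the feasible region in a norm defined by the distribution (Brayton et al., 1980; Antreich et al., 1994; Hassan, 2003), and their solution does not move. Hassan (2003) accordingly evaluates a single design center under the three covariance matrices $C$, $C/4$ and $C/16$. This practice raises a question which does not seem to have been studied. Does every convex region contain one nominal point that is nearly optimal at all scales of the covariance matrix, and how near can it be?

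Several earlier results are related to this question. The yield maximizer is the hot spot of a heat flow, and the location of hot spots has been studied by Chavel and Karp (1990) and Brasco et al. (2011). Fradelizi (1997) compared the sections of a convex body through its centroid with the largest parallel sections. Goel and Meyerson (2006) approximated all symmetric concave profit functions by a single solution within a logarithmic factor, but their framework does not directly cover yields. The (B)-theorem of Cordero-Erausquin et al. (2004) compares the Gaussian measures of the dilates of a symmetric convex set. It was extended to centered sets by Paouris and Pathak (2026) and by Milman et al. (2026), who also bound the Gaussian measure of a Minkowski combination by measures with different covariances. The Brunn–Minkowski inequalities of the latter paper control the combination under one covariance matrix at a time. The present question requires one point to be controlled at many scales together.

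In this paper the worst case loss is determined up to an additive constant. The proof uses the martingale form of the Föllmer process (Eldan and Mikulincer, 2020) and the device of driving several processes by one Brownian motion (Borell, 2000; Lehec, 2013). The new step is a choice of speeds for these processes which serves all the noise levels together and gives the sharp coefficient $1/e$. Section 2 defines the loss and states the results. Section 3 represents yields by stochastic integrals, and Section 4 proves the inequality between noise levels. The design centers are obtained in Section 5. Section 6 gives the regions which establish the lower bounds.

## 2. Noise levels and optimal circuit design

The feasible region $K\subset R^n$ is assumed to be compact and convex with nonempty interior. The parameters are normally distributed with nominal value $x$ and covariance matrix $\sigma^2C$, where $C$ is a known positive definite matrix and the noise level $\sigma>0$ is unknown. After the change of variables $x\mapsto C^{-1/2}x$ we may take $C=I$, so that normed distances are Euclidean. The yield and the optimal yield are

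$$Y(x,\sigma)=P(x+\sigma\xi\in K),\qquad Y^*(\sigma)=\max_xY(x,\sigma), \tag{1}$$

where $\xi$ is a standard normal vector. All logarithms are natural, and $\Phi$ is the standard normal distribution function.

The function $\log Y(\cdot,\sigma)$ is smooth and concave (Prékopa, 1973). Its gradient vanishes at a maximizer $x_\sigma$. Hence $x_\sigma$ is the mean of $x_\sigma+\sigma\xi$ conditioned on $K$, and $x_\sigma\in K$. For $x\in K$, convexity shows that $Y(x,\sigma)$ is nonincreasing in $\sigma$. Together with a comparison of normal densities this gives

$$\lambda^{-n}Y^*(\sigma)\le Y^*(\lambda\sigma)\le Y^*(\sigma),\qquad \lambda\ge1. \tag{2}$$

Thus $Y^*$ is continuous and nonincreasing, with limits 1 at $\sigma=0$ and 0 at infinity.

For $0\le y<1$, the *loss* $\kappa(x;y)$ of a point $x\in K$ is the least $\kappa\ge1$ such that

$$Y(x,\sigma/\kappa)\ge Y^*(\sigma)\quad\text{for all }\sigma\text{ with }Y^*(\sigma)\ge y. \tag{3}$$

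The loss is infinite if there is no such $\kappa$. For example, a loss of 2 means that the yield of $x$ under the covariance matrix $\sigma^2C/4$ is at least that of the best design under $\sigma^2C$. The case $y=0$ includes all noise levels. The worst case loss is

$$\kappa_n(y)=\sup_{K\subset R^n}\ \inf_{x\in K}\kappa(x;y). \tag{4}$$

The results of the paper, proved in Sections 5 and 6, are

$$\frac{\log n}{e}\le\kappa_n(0)\le\frac{\log n}{e}+3.5\qquad\text{for all }n, \tag{5}$$

$$\sup_n\kappa_n(y)=\Big(\frac1e+o(1)\Big)\log\log\frac1y\qquad\text{as }y\to0, \tag{6}$$

$$\sup_n\kappa_n(y)=2\qquad\text{for }\tfrac12\le y<1. \tag{7}$$

Let $\beta(x)$ be the distance from $x\in K$ to the boundary of $K$. A *normed distance center* is a maximizer $\hat x$ of $\beta$, as in problem (9) of Hassan (2003). Put $r=\beta(\hat x)$.

**Lemma 2.1.** *Let $x\in K$ and $\sigma>0$.*

(i) *$Y(x,\sigma)\le\Phi(\beta(x)/\sigma)$. In particular, $Y^*(\sigma)\le\Phi(r/\sigma)$.*

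(ii) *For $\lambda>0$, the point $x'=(\lambda x+\hat x)/(\lambda+1)$ satisfies*

$$\Phi^{-1}\Big(Y\Big(x',\frac{\sigma}{\lambda+1}\Big)\Big)\ge\Phi^{-1}\Big(Y\Big(x,\frac\sigma\lambda\Big)\Big)+\frac r\sigma. \tag{8}$$

**Proof:** The region lies in a supporting half-space whose boundary is at distance at most $\beta(x)$ from $x$. This gives (i). If $\mathcal B$ is the unit ball, then

$$(\lambda+1)(K-x')=\lambda(K-x)+(K-\hat x)\supset\lambda(K-x)+r\mathcal B.$$

The Gaussian isoperimetric inequality (Borell, 1975) states that $\Phi^{-1}(P(\xi\in L+t\mathcal B))\ge\Phi^{-1}(P(\xi\in L))+t$ for Borel sets $L$ and $t>0$. Taking $L=\lambda(K-x)/\sigma$ and $t=r/\sigma$ gives (8). □

## 3. Mathematical basis for comparing the yields

Let $W$ be a standard Brownian motion in $R^n$. The letter $A$ denotes an $n\times n$ matrix process, progressively measurable in the filtration of $W$, and $|A|$ is its Frobenius norm. Time integrals without limits extend over $[0,\infty)$. For a deterministic square integrable function $g\ge0$, put $G(s)=\int_s^\infty g^2$, and assume that $G(s)>0$ for every $s$.

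Suppose that $\mathbb E|A_s|^2$ is locally integrable against $g^2\,ds$, and put $v_s=\int_0^s(g/G)A\,dW$. The Itô isometry and the stochastic Fubini theorem give

$$\mathbb E\int g^2|v|^2ds=\int\frac{g^2}{G}\,\mathbb E|A|^2ds,\qquad \int g^2v\,ds=\int gA\,dW, \tag{9}$$

where the second identity is asserted when the first quantity is finite.

The next two lemmas adapt formulas (8)–(12) of Eldan and Mikulincer (2020). The second one also allows the noise to be reduced by an arbitrary function of time.

**Lemma 3.1.** *Let $g$ be positive and continuous, and let $\tau^2=G(0)$. There is a process $A$ such that*

$$x_\tau+\int g(I+A)\,dW\in K\ \text{ a.s.},\qquad \frac12\int\frac{g^2}{G}\,\mathbb E|A|^2ds=-\log Y^*(\tau). \tag{10}$$

**Proof:** Put $f(s,z)=\log Y(z,\sqrt{G(s)})$. The Hessian $\nabla^2f$ equals $V/G^2-I/G$, where $V$ is the covariance matrix of a distribution on $K$. It is therefore bounded on bounded time intervals, and the equation

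$$dZ=g\,dW+g^2\nabla f(s,Z)\,ds,\qquad Z_0=x_\tau,$$

has a strong solution. Let $v_s=\nabla f(s,Z_s)$.

In the time variable $\tau^2-G(s)$, the process $Z$ is the Föllmer process. By Föllmer's theorem (Föllmer, 1985; Lehec, 2013), it has the law of a Brownian motion started at $x_\tau$ and conditioned to lie in $K$ at time $\tau^2$, and its drift energy equals the relative entropy of that law. Thus

$$Z_\infty\in K,\qquad \frac12\,\mathbb E\int g^2|v|^2ds=-\log Y(x_\tau,\tau).$$

The heat equation gives $\partial_sf+\frac12g^2(\Delta f+|\nabla f|^2)=0$. Hence $dv=g\nabla^2f\,dW$ by Itô's formula. Moreover $v_0=0$, because $x_\tau$ maximizes the yield. Taking $A=G\,\nabla^2f(s,Z_s)$ and using (9) proves (10). □

**Lemma 3.2.** *Let $S>0$ be deterministic and square integrable, let $\int S^2\,\mathbb E|A|^2ds<\infty$, and assume that*

$$X=x+\int S(I+A)\,dW\in K\quad\text{a.s.}$$

*If $0\le g\le S$, then*

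$$-\log Y\big(x,\sqrt{G(0)}\big)\le\frac12\int\frac{g^2}{G}\,\mathbb E|A|^2ds. \tag{11}$$

**Proof:** We may assume that the right side is finite. Let $\eta=g/S$, and let $W'$ be a Brownian motion independent of $W$. The equations

$$dB=\eta\,dW+\sqrt{1-\eta^2}\,dW',\qquad dB'=\sqrt{1-\eta^2}\,dW-\eta\,dW'$$

define independent Brownian motions which generate the same filtration as $(W,W')$. They satisfy $dW=\eta\,dB+\sqrt{1-\eta^2}\,dB'$.

Conditional expectation given $B$ annihilates square integrable integrals against $B'$. In an integral against $B$, it replaces the integrand by its conditional expectation given the past of $B$. Both rules are immediate for step processes and extend by the Itô isometry. Since $K$ is closed and convex, we obtain

$$\bar X=\mathbb E[X\mid B]=x+\int g(I+\bar A)\,dB\in K,\qquad \mathbb E|\bar A_s|^2\le\mathbb E|A_s|^2,$$

where $\bar A_s$ is the conditional expectation of $A_s$ given $B$ up to time $s$.

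Put $v_s=\int_0^s(g/G)\bar A\,dB$ and $\tilde B_s=B_s+\int_0^sgv$. By (9), $\bar X=x+\int g\,d\tilde B$. The law of a Brownian motion with an adapted drift $u$ has relative entropy at most $\frac12\mathbb E\int|u|^2$ with respect to Wiener measure (Lehec, 2013). Hence, by (9), the relative entropy of the law of $\tilde B$ is at most the right side of (11).

This law is concentrated on the event $\{\omega:x+\int g\,d\omega\in K\}$, whose Wiener measure is $Y(x,\sqrt{G(0)})$. By Jensen's inequality, its relative entropy is at least the left side of (11). □

## 4. A technique for combining the yield maximizers

Given positive weights $w_1,\dots,w_N$, put $p_i=w_i+\dots+w_N$ and $p_{N+1}=0$. With $0\log0=0$, define $\mu_i$ and $c_i$ by

$$w_i\log\mu_i=p_i\log p_i-p_{i+1}\log p_{i+1},\qquad c_i=\frac{w_i}{\mu_i}. \tag{12}$$

We have $\mu_i\ge p_i$. Also, $\log\mu_i$ is the mean of $\log(ep)$ over $p\in[p_{i+1},p_i]$. By Jensen's inequality, $1/\mu_i$ is at most the mean of $1/(ep)$ over this interval. Hence

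$$c_i\le\frac{w_i}{p_i}\quad(i\le N),\qquad c_i\le\frac1e\log\frac{p_i}{p_{i+1}}\quad(i<N). \tag{13}$$

The second estimate is the source of the coefficient $1/e$ in (5) and (6).

**Proposition 4.1.** *Let $0<\sigma_1\le\dots\le\sigma_N$, and let $\tau_1,\dots,\tau_N>0$ satisfy*

$$\sum_{i=1}^Nc_i\,\frac{\sigma_i}{\tau_i}\le1. \tag{14}$$

*Then the average $x$ of the yield maximizers $x_{\tau_i}$, with weights proportional to $c_i\sigma_i/\tau_i$, satisfies*

$$\prod_{i=1}^NY(x,\sigma_i)^{w_i}\ge\prod_{i=1}^NY^*(\tau_i)^{w_i}. \tag{15}$$

**Proof:** Increasing all the $\sigma_i$ by a common factor leaves $x$ unchanged and does not increase the left side of (15). We may therefore assume that the numbers $\lambda_i=c_i\sigma_i/\tau_i$ have sum 1.

We first construct a random feasible point with mean $x$. Put

$$\nu_i=\frac{\mu_i^2}{\sigma_i^2},\qquad g_i(s)=\frac{w_i}{\nu_i+s},\qquad S=\sum_ig_i. \tag{16}$$

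Then $\int g_i^2=c_i^2\sigma_i^2=\lambda_i^2\tau_i^2$, and $g_i(s)^2/\int_s^\infty g_i^2=1/(\nu_i+s)$. Apply Lemma 3.1 to each function $g_i/\lambda_i$, always with the same $W$. This gives processes $A_i$ such that

$$X_i=x_{\tau_i}+\frac1{\lambda_i}\int g_i(I+A_i)\,dW\in K,\qquad \frac12\int\frac{\mathbb E|A_i|^2}{\nu_i+s}\,ds=-\log Y^*(\tau_i).$$

With $A=\sum_i(g_i/S)A_i$, convexity of $K$ gives

$$\sum_i\lambda_iX_i=x+\int S(I+A)\,dW\in K.$$

Since $S|A|^2\le\sum_ig_i|A_i|^2$, we also have

$$\frac12\int S\,\mathbb E|A|^2ds\le-\sum_iw_i\log Y^*(\tau_i). \tag{17}$$

As $S$ is bounded, the integrability assumption of Lemma 3.2 holds.

Next we choose the function $g$ in that lemma. Write $\log_+=\max(\log,0)$, and define $t(s)\in(0,\sigma_N^2]$ by

$$\sum_kw_k\log_+\frac{\sigma_k^2}{t(s)}=\sum_kw_k\log\Big(1+\frac{s}{\nu_k}\Big). \tag{18}$$

The function $t$ is continuous and piecewise smooth, and it decreases strictly from $\sigma_N^2$ to 0. Let $p(t)$ be the sum of the weights $w_k$ with $\sigma_k^2>t$. Differentiating (18) gives $-p(t)t'/t=S$. Thus the function $g=\sqrt{-t'}$ satisfies, almost everywhere,

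$$G(s)=t(s),\qquad g^2=\frac{tS}{p(t)}. \tag{19}$$

We claim that $g\le S$. Fix $s>0$, and let $i$ be the first index with $\sigma_i^2>t=t(s)$, so that $p(t)=p_i$. On the right side of (18), discard the terms with $k<i$, which are positive. Rearranging and using (12) and (16), we get

$$\sum_{k\ge i}w_k\log(\nu_k+s)\le\sum_{k\ge i}w_k\log\frac{\mu_k^2}{t}=p_i\log\frac{p_i^2}{t}.$$

The arithmetic-geometric mean inequality now gives

$$S\ge\sum_{k\ge i}\frac{w_k}{\nu_k+s}\ge p_i\exp\Big(-\frac1{p_i}\sum_{k\ge i}w_k\log(\nu_k+s)\Big)\ge\frac{t}{p_i}.$$

By (19), $g^2\le S^2$, and the claim is proved.

Finally, let $s_i$ be defined by $t(s_i)=\sigma_i^2$. Lemma 3.2, applied to $g\,1_{[s_i,\infty)}$, gives

$$-\log Y(x,\sigma_i)\le\frac12\int_{s_i}^\infty\frac{g^2}{t}\,\mathbb E|A|^2ds.$$

Multiply by $w_i$ and sum over $i$. The weights with $s_i<s$ add up to $p(t(s))$, and $p(t)g^2/t=S$ by (19). Hence

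$$-\sum_iw_i\log Y(x,\sigma_i)\le\frac12\int S\,\mathbb E|A|^2ds.$$

Together with (17), this proves (15). □

As a first application, we show that reducing the noise gives a definite relative gain whenever the optimal yield is not too high. Fix a level $\bar\sigma$ with $Y^*(\bar\sigma)=\Phi(1/2)$.

**Lemma 4.1.** *For every $\sigma\ge\bar\sigma$, we have $Y^*(\sigma/4)\ge1.2\,Y^*(\sigma)$.*

**Proof:** Lemma 2.1(i) gives $r/\bar\sigma\ge1/2$. Applying (8) with $\lambda=1$ and $x=x_{\bar\sigma}$, we get

$$Y^*(\bar\sigma/2)\ge\Phi(1)>1.2\,\Phi(1/2)=1.2\,Y^*(\bar\sigma). \tag{20}$$

By monotonicity, this settles the case $\bar\sigma\le\sigma\le2\bar\sigma$.

For $\sigma>2\bar\sigma$, use Proposition 4.1 with $w_1=w_2=1$, for which $c_1=1/4$ and $c_2=1$. The levels $(\sigma_1,\sigma_2)=(\bar\sigma,\sigma/2)$ and $(\tau_1,\tau_2)=(\bar\sigma/2,\sigma)$ satisfy (14). Hence

$$Y^*(\bar\sigma)\,Y^*(\sigma/2)\ge Y^*(\bar\sigma/2)\,Y^*(\sigma).$$

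The result follows from (20). □

The last inequality can also be deduced from the bilinear (B)-theorem of Milman et al. (2026).

## 5. Design centering for an unknown noise level

For yields of at least 50%, a single yield maximization is enough. Let $\sigma_{1/2}$ be the largest level with $Y^*(\sigma_{1/2})=1/2$.

**Proposition 5.1.** *The midpoint $x'$ of $x_{\sigma_{1/2}}$ and a normed distance center satisfies $\kappa(x';1/2)\le2$.*

**Proof:** If $Y^*(\sigma)\ge1/2$, then $\sigma\le\sigma_{1/2}$, and so $Y(x_{\sigma_{1/2}},\sigma)\ge1/2$. Lemma 2.1 with $\lambda=1$ gives

$$Y(x',\sigma/2)\ge\Phi(r/\sigma)\ge Y^*(\sigma).\qquad\square$$

The following proposition gives the upper bounds in (5) and (6).

**Proposition 5.2.** *Let $0\le y\le1/2$ and $D=\min\{n,\log(1/y)\}$, where $D=n$ if $y=0$. There is a point $x'\in K$ with*

$$\kappa(x';y)\le\frac{\log D}{e}+3.5. \tag{21}$$

**Proof:** Put $\kappa=(\log D)/e+2.5$ and $p_*=1/(24D)$. Since $D\ge\log2$, we have $p_*<3/4$. Let $\mathcal L$ be the set of levels $\rho\ge\bar\sigma$ with $Y^*(\rho)\ge y$. For $\rho\in\mathcal L$ define

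$$F_\rho(x)=\log Y(x,\rho/\kappa)-\log Y^*(\rho).$$

These functions are continuous and concave on $K$.

Take levels $\rho_1\le\dots\le\rho_N$ in $\mathcal L$ and positive weights $w_i$ with sum 1. We first show that some $x\in K$ satisfies

$$\sum_iw_iF_{\rho_i}(x)\ge0. \tag{22}$$

By repeating levels and splitting their weights, we may assume that $p_a=3/4$ and $p_b=p_*$ for some indices $a<b$. Choose $\sigma_i=\rho_i/\kappa$ and

$$\tau_i=\begin{cases}\rho_i/4,&i<a,\\ \rho_i,&a\le i<b,\\ \rho_i\,p_*/p_i,&i\ge b.\end{cases} \tag{23}$$

By (13),

$$\kappa\sum_ic_i\frac{\sigma_i}{\tau_i}\le\frac4e\log\frac43+\frac1e\log\frac{3}{4p_*}+1=\frac{\log D+\log24+3\log(4/3)}{e}+1<\kappa,$$

because $\log24+3\log(4/3)<4.05<1.5e$. Thus Proposition 4.1 gives a point $x\in K$ with

$$\sum_iw_iF_{\rho_i}(x)\ge\sum_iw_i\log\frac{Y^*(\tau_i)}{Y^*(\rho_i)}\ge\frac{\log1.2}{4}-n\sum_{i\ge b}w_i\log\frac{p_*}{p_i}. \tag{24}$$

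Here Lemma 4.1 was used for $i<a$, and (2) for $i\ge b$. The last sum is at most $\int_0^{p_*}\log(p_*/p)\,dp=p_*$. Since $(\log1.2)/4>1/24$, this proves (22) when $D=n$.

If $D=\log(1/y)$, first merge the terms with $i\ge b$ into one term of weight $p_*$ and level $\rho_N$. For the merged system the last sum in (24) vanishes, so its left side is at least $(\log1.2)/4$ at some point $x\in K$. For every $i$,

$$F_{\rho_i}(x)\ge\log Y(x,\rho_N/\kappa)\ge F_{\rho_N}(x)-D.$$

Undoing the merger therefore costs at most $Dp_*=1/24$, and (22) follows in this case too.

By the minimax theorem, (22) implies that any finite number of the sets $\{x\in K:F_\rho(x)\ge0\}$ have a common point. These sets are compact. Hence there is one point $x\in K$ with

$$Y(x,\sigma/\kappa)\ge Y^*(\sigma)\quad\text{for all }\sigma\in\mathcal L. \tag{25}$$

It remains to include the levels below $\bar\sigma$. Put $x'=(\kappa x+\hat x)/(\kappa+1)$. For $\sigma\in\mathcal L$, (8) and (25) give $Y(x',\sigma/(\kappa+1))\ge Y^*(\sigma)$. For $\sigma<\bar\sigma$, we have

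$$Y(x,\sigma/\kappa)\ge Y(x,\bar\sigma/\kappa)\ge Y^*(\bar\sigma)>1/2.$$

Lemma 2.1 then gives $Y(x',\sigma/(\kappa+1))\ge\Phi(r/\sigma)\ge Y^*(\sigma)$. Thus the loss of $x'$ is at most $\kappa+1$. □

## 6. Examples

In these examples, $\zeta$ is a standard normal variable and $\xi_d$ is an independent standard normal vector in $R^d$. Each region has coordinates of very large range $M$. These coordinates are hardly affected by the noise, but they determine the tolerances available to the other coordinates.

### 6.1. A tolerance budget shared among many parameters

Let $q_1=1$ and $q_i=(i-1)^{i-1}/i^i$ for $i\ge2$. This sequence, familiar from Carleman's inequality, is decreasing and satisfies

$$q_1q_2\cdots q_j=j^{-j},\qquad q_i\ge\frac1{ei}. \tag{26}$$

**Proposition 6.1.** *Let $m\ge1$ be an integer, $n\ge2m$, $\alpha\ge6$ and $0\le y\le e^{-2\alpha m}$. Then*

$$\kappa_n(y)\ge e^{-9/\alpha}\sum_{i=1}^mq_i\ge e^{-9/\alpha}\Big(1+\frac1e\log\frac{m+1}{2}\Big). \tag{27}$$

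**Proof:** Let $K$ be the polytope of points $(u,v,z)\in R^m\times R^m\times R^{n-2m}$ with

$$|u_i|\le\frac{i^\alpha v_i}{M}\quad(1\le i\le m),\qquad\sum_iv_i\le M,\qquad \|z\|_\infty\le M.$$

We first bound the optimal yield from below at $m$ noise levels. For $1\le j\le m$, put

$$J=j+\tfrac12,\qquad \Lambda=je^{5/\alpha},\qquad\tau_j=\frac{J^\alpha}{\Lambda},\qquad\theta_i=\frac1\Lambda\min\Big\{1,\Big(\frac Ji\Big)^{\alpha/2}\Big\}.$$

We shall use $J\le3j/2$ and the inequality $f(i)\le\int_{i-1/2}^{i+1/2}f$ for convex $f$. They give

$$\Lambda\sum_i\theta_i\le j+\frac{2J}{\alpha-2}\le j\Big(1+\frac{4.5}{\alpha}\Big)<\Lambda.$$

Hence, as $M\to\infty$, the yield of $(0,M\theta,0)$ at level $\tau_j$ tends to $\prod_iP(|\zeta|\le h_i)$. Here $h_i=(i/J)^\alpha$ for $i\le j$, and $h_i=(i/J)^{\alpha/2}$ for $i>j$.

For $i\le j$ use $P(|\zeta|\le h)\ge\sqrt{2/\pi}\,he^{-h^2/2}$. For $i>j$ use $P(|\zeta|\le h)\ge1-e^{-h^2/2}\ge e^{-2/h^2}$. The exponents satisfy

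$$\frac12\sum_{i\le j}h_i^2+2\sum_{i>j}h_i^{-2}\le\frac{J}{4\alpha+2}+\frac{2J}{\alpha-1}<\frac{4j}{\alpha}.$$

Thus, for all large $M$ and all $j\le m$,

$$Y^*(\tau_j)\ge e^{-4j/\alpha}\prod_{i\le j}\sqrt{\frac2\pi}\Big(\frac iJ\Big)^\alpha=e^{-9j/\alpha}\prod_{i\le j}\sqrt{\frac2\pi}\,\frac{i^\alpha}{j\tau_j}. \tag{28}$$

Since $\sum_{i\le j}\log(J/i)\le\int_0^J\log(J/t)\,dt=J$, the middle expression is at least $e^{-2\alpha j}\ge y$. All the levels $\tau_j$ therefore occur in (3).

Now let $x=(u,M\vartheta,z)\in K$ have finite loss $\kappa$. Then $\vartheta_i\ge0$ and $\sum_i\vartheta_i\le1$. Keep only the first $j$ constraints on $u$, which involve independent noise variables. Bounding the density of the noise in $u_i$ by its maximum, and using $\mathbb E\max(\vartheta_i+\sigma\zeta/M,0)\le\vartheta_i+\sigma/M$, we get

$$Y(x,\sigma)\le\prod_{i\le j}\sqrt{\frac2\pi}\,\frac{i^\alpha}{\sigma}\Big(\vartheta_i+\frac\sigma M\Big). \tag{29}$$

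Put $\delta=\max_j\tau_j/M$, $a_i=\kappa\vartheta_i+\delta$ and $b_i=e^{-9/\alpha}q_i$. Combining (3), (26), (28) and (29) with $\sigma=\tau_j/\kappa$ gives

$$\sum_{i\le j}\log\frac{a_i}{b_i}\ge0\qquad(1\le j\le m).$$

Since the $b_i$ are positive and decreasing, summation by parts gives $\sum_ib_i\log(a_i/b_i)\ge0$. Hence

$$\kappa+m\delta\ge\sum_ia_i\ge\sum_ib_i\Big(1+\log\frac{a_i}{b_i}\Big)\ge\sum_ib_i.$$

Letting $M\to\infty$ proves the first inequality in (27). The second follows from (26). □

For $n\ge2$, take $y=0$ and $m=\lfloor n/2\rfloor$, and let $\alpha\to\infty$. This gives

$$\kappa_n(0)\ge1+\frac1e\log\frac n4\ge\frac{\log n}{e}.$$

The case $n=1$ is trivial, so (5) is proved. For small $y>0$, take $\alpha=\log\log(1/y)$ and $m=\lfloor\log(1/y)/(2\alpha)\rfloor$. Then (27) and Proposition 5.2 give (6).

### 6.2. A tolerance budget shared between an interval and a ball

**Proposition 6.2.** *For $1/2\le y<1$, we have $\sup_n\kappa_n(y)\ge2$.*

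**Proof:** Fix $0<\varepsilon<1/4$, and choose $R>0$ so small that $P(R|\zeta|\le\varepsilon)>y$. Let $K$ consist of the points $(u,u',v)\in R\times R^d\times R$ with

$$|u|\le v/M,\qquad\|u'\|\le R\sqrt d\,(1-v/M).$$

Put $\tau=(1-2\varepsilon)R$. Since $\|\xi_d\|/\sqrt d\to1$ in probability, the following three properties hold when $d$ and then $M$ are chosen large enough.

(i) The point $(0,0,\varepsilon M)$ has yield at least $y$ at level $\tau$.

(ii) The region contains the ball of radius $1-2\varepsilon$ about $(0,0,(1-\varepsilon)M)$.

(iii) $\displaystyle P\Big(\frac{\|\xi_d\|}{\sqrt d}\le\frac{1-3\varepsilon}{1-2\varepsilon}+\frac{R|\zeta|}{M}\Big)<\frac12$.

Let $x=(u,u',\theta M)\in K$ have finite loss $\kappa$. By (i), $Y(x,\tau/\kappa)\ge1/2$. A ball has its largest Gaussian measure when it is centered. Keeping only the constraint on $u'$, we therefore get

$$\frac12\le P\Big(\frac{\|\xi_d\|}{\sqrt d}\le\frac{\kappa(1-\theta)}{1-2\varepsilon}+\frac{R|\zeta|}{M}\Big).$$

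By (iii), $\kappa(1-\theta)\ge1-3\varepsilon$.

On the other hand, $\beta(x)\le\theta$. Lemma 2.1(i) and property (ii) give, for all small $\sigma$,

$$\Phi(\kappa\theta/\sigma)\ge Y(x,\sigma/\kappa)\ge Y^*(\sigma)\ge P(\sigma\|\xi_{d+2}\|\le1-2\varepsilon).$$

Comparing the exponential rates at which the two outer terms approach 1 as $\sigma\to0$, we get $\kappa\theta\ge1-2\varepsilon$. Adding the two bounds gives $\kappa\ge2-5\varepsilon$. □

Together with Proposition 5.1, this proves (7).

### 6.3. The normed distance center alone

Let $\chi_d(y)$ be the $y$-quantile of $\|\xi_d\|$.

**Proposition 6.3.** *Let $n\ge3$, $0<y<1$ and $\kappa<\chi_{n-2}(y)/\chi_1(y)$. There is a region in $R^n$ for which every normed distance center has $\kappa(\hat x;y)>\kappa$.*

**Proof:** We may assume that $\kappa\ge1$. Choose $0<\varepsilon<1$ such that $\sigma=(1-\varepsilon)/\chi_1(y)$ satisfies $\kappa/\sigma<\chi_{n-2}(y)$. For $M\ge2$ and $R>0$, let $K$ consist of the points $(u,u',v)\in R\times R^{n-2}\times R$ with

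$$0\le v\le M,\qquad|u|\le1-\varepsilon v/M,\qquad\|u'\|\le1+Rv/M.$$

As $M\to\infty$, the yield of $(0,0,M/2)$ at level $\sigma$ tends to

$$P(\sigma|\zeta|\le1-\varepsilon/2)\,P(\sigma\|\xi_{n-2}\|\le1+R/2).$$

Fix $R$ so large that this product exceeds $y$. Then $Y^*(\sigma)\ge y$ for large $M$.

The ball of radius $1-2\varepsilon/M$ about $(0,0,1)$ lies in $K$. Any ball in $K$ centered at height $v$ has radius at most $1-\varepsilon v/M$. Hence every normed distance center has $v\le2$, and

$$Y(\hat x,\sigma/\kappa)\le P\Big(\|\xi_{n-2}\|\le\frac\kappa\sigma\Big(1+\frac{2R}{M}\Big)+\frac{R|\zeta|}{M}\Big).$$

For large $M$ the right side is less than $y$, so (3) fails for this $\kappa$. □

For fixed $y$, the ratio $\chi_{n-2}(y)/\chi_1(y)$ is asymptotic to $\sqrt n/\chi_1(y)$. For fixed $n\ge4$ it tends to infinity as $y\to0$. Thus, when all noise levels are included, the loss of the normed distance center has no bound in terms of the dimension alone.

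## 7. Conclusions

For a convex feasible region and normal variations of known shape, one nominal point can serve all noise levels. The worst case price is a factor $(\log n)/e+O(1)$ in the standard deviations. When the optimal yield is at least 50%, the best bound valid in all dimensions is 2. The normed distance center can be far from achieving these bounds by itself, but it enters both constructions, where it takes care of the small noise levels. The design of Proposition 5.1 requires this center and the yield maximizer at one level. The design of Proposition 5.2 is obtained by a minimax argument, and no estimate of its computational cost is claimed. The additive constant in (5) remains to be determined.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $K$ | Feasible region. |
| $\sigma,\tau,\rho$ | Noise levels. |
| $Y,\ Y^*$ | Yield and optimal yield. |
| $x_\sigma$ | Yield maximizer at level $\sigma$. |
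| $\beta(x)$ | Normed distance from $x$ to the boundary. |
| $\hat x,\ r$ | Normed distance center and its distance to the boundary. |
| $\kappa(x;y),\ \kappa_n(y)$ | Loss of a point and worst case loss. |
| $\Phi$ | Standard normal distribution function. |
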